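\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem*{lemA}{Lemma A}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dI}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\keywords{RCAR process, Dependent coefficients, Minimax risk, Moment matching, Test of serial correlation.}

\begin{document}

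\title[Random coefficients with unspecified dependence]{Random coefficients with unspecified dependence: no polynomial rate of estimation beyond the first-order autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an autoregressive process of order $p$ whose coefficients form a stationary sequence, independent of the noise, with an unspecified serial dependence. We ask how fast their mean can be estimated, given bounds on the sum of their absolute autocovariances and on the moments of order $q \geq 2$ of the coefficients and of the process. The noise distribution is known and symmetric, with a bounded density and moments of all orders. A polynomial rate is available for $p=1$. We prove that none is available for $p \geq 2$. In fact every estimator fails to have a polynomial rate at some fixed process which has moments of all orders and whose coefficients are bounded and mix faster than any power. For a Gaussian noise, the minimax risk lies between two negative powers of $\ln n$ for every $p \geq 2$, whereas it is $O((\ln n)^{1/4}/\sqrt{n})$ for $p=1$. The same minimax lower bounds hold for the detection of a lag-one correlation in the coefficients.
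\end{abstract}

\maketitle

\noindent \textbf{Notations and conventions.} For a vector or a multi-index $v$, $\vert v \vert$ is the sum of the absolute values of its entries, and we use the multi-index notations $z^k$, $k!$ and $\partial^k$. The variation of a signed or complex measure $\mu$ is $\vert \mu \vert$, and $\Vert \mu \Vert$ is the total mass of $\vert \mu \vert$. For a function or a random variable, $\Vert \cdot \Vert_a$ is the $L^a$ norm. The letters $c$ and $C$ stand for positive constants which may change from line to line and depend only on the quantities $p$, $q$, $K$ and $f$ introduced below. We write $C_J$ when they also depend on an integer $J$.

\section{Introduction and Motivations}

The random coefficient autoregressive process of order $p$ is generated by
\begin{equation}
\label{Model}
X_t = \theta_{t,1}\, X_{t-1} + \cdots + \theta_{t,p}\, X_{t-p} + \veps_t, \qquad t \in \dZ,
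\end{equation}
and its main parameter is the mean $\theta$ of the vector $\theta_t = (\theta_{t,1}, \ldots, \theta_{t,p})$. When these vectors are independent and identically distributed, least squares estimate $\theta$ at the rate $\sqrt{n}$ for any order, provided that the process has fourth-order moments (see Nicholls and Quinn \cite{NQ}). Pro\"ia and Soltane \cite{PS18} showed how much this owes to independence. For $p=1$ and $\theta_t = \theta + \alpha\, \eta_{t-1} + \eta_t$, the least squares estimator converges to $\theta/(1 - 2\, \alpha\, \dE[\eta_0^2])$. They corrected it through the Yule-Walker equations, recovered the rate $\sqrt{n}$, derived a test of $\alpha = 0$, and singled out richer dependence structures and higher orders among the next challenges. In \cite{PS21} they extended the inconsistency to the order $p$, and asked for a consistent estimator and a test of correlation in that setting.

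The correction of \cite{PS18} relies on the exact form of the dependence. Since the coefficients are never observed, one would like to do without such a model, as is routinely done for the errors of a regression. We show that the answer changes abruptly with the order. For $p=1$, little is lost. For $p \geq 2$ and a Gaussian noise, uniformly consistent estimation remains possible, but the best rate is logarithmic. For $p \geq 2$ and any noise satisfying (H$_2$) below, there is no polynomial rate, even pointwise and even for bounded and rapidly mixing coefficients. Thus no refinement of least squares or of the Yule-Walker method can give a $\sqrt{n}$ limit theory that is robust to the dependence of the coefficients. To our knowledge, these are the first lower bounds for this problem.

The closest results come from panel data. Graham and Powell \cite{GP} estimate the mean of a coefficient correlated with its regressor by a trimmed average of ratios, and our first-order estimator is an adaptation of theirs. Chamberlain \cite{Ch} and Lee \cite{Lee} show that the mean slope of a dynamic model with individual intercepts and slopes is not identified from a short panel. Our situation is different: there is no intercept, the trajectory is long, the noise distribution is known, and the parameter is identified, at least in the Gaussian case. Lower bounds based on mixtures with matching moments go back to Lepski, Nemirovski and Spokoiny \cite{LNS}, see also Cai and Low \cite{CL}. The passage from minimax to individual lower bounds is in the spirit of Antos and Lugosi \cite{AL}. We also use a random coefficient version of the classical factorization of an AR(2) process as an AR(1) process driven by an AR(1) noise, which is the model of Bercu and Pro\"ia \cite{BP}. The new part of the argument is the construction of the matching distributions in Proposition \ref{PropBlock}. Its difficulty is that the coefficients are independent of the noise, so they cannot react to the current size of the process.

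Section \ref{SecUp} contains the estimators, Section \ref{SecLow} the lower bounds, and Section \ref{SecTest} their counterpart for tests. The proofs are gathered in Section \ref{SecProofs}. We work under the following hypotheses.
\begin{enumerate}[(H$_1$)]
\item The sequence $(\veps_t)$ is i.i.d., $(\theta_t)$ is strictly stationary and independent of $(\veps_t)$, and $(X_t)$ is the causal solution of \eqref{Model}. That is, the series in $\veps_t, \veps_{t-1}, \ldots$ obtained by iterating \eqref{Model} converges almost surely to $X_t$.
\item The variable $\veps_0$ has a symmetric and bounded density $f$, unit variance, and moments of all orders.
\item The variable $\veps_0$ is standard Gaussian.
\end{enumerate}
Fix $q \geq 2$ and $K > \dE[\vert \veps_0 \vert^q]$. Let $\cP_p$ be the set of distributions of $(\theta_t)$ for which (H$_1$) holds and
\begin{equation}
\label{Class}
\dE[\vert \theta_0 \vert^q] \leq K, \qquad \dE[\vert X_0 \vert^q] \leq K, \qquad \sum_{t \in \dZ} \sum_{i=1}^p \vert \cov(\theta_{0,i}, \theta_{t,i}) \vert \leq K.
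\end{equation}
The minimax risk is
$$
\cR_n(p) = \inf_{\wh{\theta}_n}\, \sup_{\cP_p}\, \dE\big[ \vert \wh{\theta}_n - \theta \vert \big],
$$
where the infimum runs over all measurable functions of $X_1, \ldots, X_n$.

\begin{rem}
The last condition in \eqref{Class} ensures that the empirical mean of the coefficients would estimate $\theta$ at the rate $\sqrt{n}$ if they were observed. The slow rates below are therefore not caused by long memory. The estimators may use $f$, so the lower bounds hold all the more when $f$ is unknown.
\end{rem}

\section{Estimation without a model for the dependence}
\label{SecUp}

We begin with the first order, which serves as a benchmark. For a function $w$ and a bandwidth $h>0$, let
\begin{equation}
\label{Est1}
\wh{\theta}_n = \frac{1}{n-1} \sum_{t=2}^n \frac{X_t}{X_{t-1}}\, \Big( 1 - w\Big( \frac{X_{t-1}}{h} \Big) \Big).
\end{equation}

\begin{thm}
\label{ThmOne}
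Assume that (H$_2$) holds. Then $\cR_n(1) \leq C\, n^{-1/3}$, and this bound is achieved by \eqref{Est1} with $w = \dI_{[-1,1]}$ and $h = n^{-1/3}$. If (H$_3$) holds, then
$$
\cR_n(1) \leq C\, \frac{(\ln n)^{1/4}}{\sqrt{n}},
$$
and this bound is achieved with $w = \cos$ and $h = (\ln n)^{-1/2}$.
\end{thm}
\begin{proof}
See Section \ref{SecProofOne}.
\end{proof}

For $p \geq 2$, a ratio no longer isolates one coefficient. We wait instead for the state $\Phi_s = (X_s, \ldots, X_{s-p+1})$ to come close to the origin, and then reweight the trajectories that stay there, since the coefficients hardly affect them. For $n$ large, set
$$
\ell = \Big\lfloor \frac{\ln n}{12 \ln \ln n} \Big\rfloor, \qquad h = \ell^{-2/(2p+1)}, \qquad b = \ell^{-2}.
$$
For $\ell + p < t \leq n$, let $\tau_t$ be the first $s \in [t-\ell,\, t-p-1]$ such that $\Phi_s \in [-h,h]^p$. For $1 \leq i \leq p$, define
\begin{equation}
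\label{EstP}
G_{t,i} = \frac{3\, X_t\, X_{t-i}}{b^2} \prod_{s = \tau_t+1}^{t-1} \frac{\dI_{\{ \vert X_s \vert \leq b \}}}{2\, b\, f(0)},
\end{equation}
with $G_{t,i} = 0$ if there is no such $s$. Let $\wt{\theta}_n$ be the average of the vectors $G_t$.

\begin{thm}
\label{ThmUp}
Assume that (H$_3$) holds. Then, for any $p$ and all sufficiently large $n$,
$$
\sup_{\cP_p}\, \dE\big[ \vert \wt{\theta}_n - \theta \vert \big] \leq C \Big( \frac{\ln \ln n}{\ln n} \Big)^{a_p} \qquad \text{with} \qquad a_p = \frac{1}{(2p+1)(3p+2)}.
$$
\end{thm}
\begin{proof}
See Section \ref{SecProofUp}.
\end{proof}

\section{Lower bounds beyond the first order}
\label{SecLow}

Our main results show that the gap between these two theorems belongs to the problem and not to the estimators.

\begin{thm}
\label{ThmPoly}
Assume that (H$_2$) holds and that $p \geq 2$.
\begin{enumerate}[(i)]
\item For every $\gamma > 0$, $n^{\gamma}\, \cR_n(p) \rightarrow \infty$. This remains true if $\cP_p$ is restricted to coefficients bounded by $4$ in absolute value.
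\item Let $(\wh{\theta}_n)$ be any sequence of estimators. There exists a process satisfying (H$_1$) such that $\vert \theta_{t,i} \vert \leq 4$, the $\beta$-mixing coefficients of $(\theta_t)$ decrease faster than any power, $X_0$ has moments of all orders, and, for every $\gamma > 0$,
$$
\limsup_{n \rightarrow \infty}\, \dP\big( \vert \wh{\theta}_n - \theta \vert \geq n^{-\gamma} \big) \geq \frac{1}{2}.
$$
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{SecProofLow}.
\end{proof}

\begin{thm}
\label{ThmLog}
Assume that (H$_3$) holds and that $p \geq 2$. Then, for all sufficiently large $n$,
$$
\Big( \frac{1}{\ln n} \Big)^{35\, q} \leq \cR_n(p) \leq C \Big( \frac{\ln \ln n}{\ln n} \Big)^{a_p}.
$$
\end{thm}
\begin{proof}
See Section \ref{SecProofLow}.
\end{proof}

\begin{rem}
In the Gaussian case, an accuracy $\delta$ requires at most $\delta^{-2}$ observations for $p=1$, up to a logarithmic factor. For $p \geq 2$, the number required is exponential in a power of $1/\delta$. The two exponents of Theorem \ref{ThmLog} do not match, and we do not determine the exact power.
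\end{rem}

\begin{rem}
The coefficients used for the minimax bounds have a finite memory, of length $O(\ln n)$ in Theorem \ref{ThmPoly} (i) and $O(\ln n\, \ln \ln n)$ in Theorem \ref{ThmLog}. In the latter case they are not bounded uniformly in $n$, but $\dE[\vert \theta_0 \vert^q]$ tends to zero.
\end{rem}

\section{Testing for correlation in the coefficients}
\label{SecTest}

We now return to the testing problem of \cite{PS18}, keeping only its second-order structure. Let $\cH_0$ be the set of distributions in $\cP_p$ for which $(\theta_t)$ is centered and $\cov(\theta_{0,i}, \theta_{t,j}) = 0$ for all $t \geq 1$ and all $i,j$. Let $\cH_1(\delta)$ be defined in the same way, with the single exception that $\cov(\theta_{0,1}, \theta_{1,1}) \geq \delta$. The coefficients are thus a weak white noise under $\cH_0$, and the first of them has the autocovariance of an MA(1) process under $\cH_1(\delta)$.

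\begin{thm}
\label{ThmTest}
Let $p \geq 2$. Assume either that (H$_2$) holds and $\delta_n = n^{-\gamma}$ for some $\gamma > 0$, or that (H$_3$) holds and $\delta_n = (\ln n)^{-35 q}$. Then any sequence of tests $\phi_n = \phi_n(X_1, \ldots, X_n) \in [0,1]$ satisfies
$$
\liminf_{n \rightarrow \infty} \Big( \sup_{\cH_0}\, \dE[\phi_n] + \sup_{\cH_1(\delta_n)} \dE[1 - \phi_n] \Big) \geq 1.
$$
\end{thm}
\begin{proof}
See Section \ref{SecProofTest}.
\end{proof}

At these separations, no test does better than a random decision in the worst case. These results do not rule out fast rates in the linear model of \cite{PS21}, where the coefficients are moving averages of i.i.d. variables. They show that such rates must come from that structure, since moment and autocovariance conditions alone cannot provide them. Our examples go through short explosive episodes and do not mix at a uniform geometric rate. The minimax rate under a uniform contraction condition, or under uniform geometric mixing, remains open.

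\section{Proofs of the main results}
\label{SecProofs}

Let $\cG$ be the $\sigma$-field generated by the whole sequence of coefficients, and let $\cG_t = \cG \vee \sigma(\veps_s,\, s \leq t)$. Under (H$_1$), $X_t$ is $\cG_t$--measurable and $\veps_{t+1}$ is independent of $\cG_t$. By \eqref{Class}, the average of $m$ consecutive vectors $\theta_t$ is within $C/\sqrt{m}$ of $\theta$ in $L^1$.

\subsection{Proof of Theorem \ref{ThmOne}}
\label{SecProofOne}

With $w_t = w(X_{t-1}/h)$, the summand in \eqref{Est1} is
$$
\theta_t - \theta_t\, w_t + \veps_t\, \frac{1 - w_t}{X_{t-1}}.
$$
Given $\cG_{t-2}$, the density of $X_{t-1}$ is bounded by $\Vert f \Vert_\infty$. The last term is therefore a martingale difference with variance at most
$$
\frac{\Vert f \Vert_\infty}{h} \int \frac{(1-w(x))^2}{x^{2}}\, dx,
$$
and it contributes $C/\sqrt{nh}$ to the risk. If $w = \dI_{[-1,1]}$, then $\dE[\vert \theta_t\, w_t \vert] \leq C h$, and the first bound follows. If $w = \cos$ and (H$_3$) holds, then $\vert \dE[w_t \,\vert\, \cG_{t-2}] \vert \leq \de^{-1/(2h^2)} = n^{-1/2}$. In addition, $\theta_t\, (w_t - \dE[w_t \,\vert\, \cG_{t-2}])$ is a martingale difference with bounded variance. This gives the second bound. \hfill $\qed$

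\subsection{Proof of Theorem \ref{ThmUp}}
\label{SecProofUp}

For $n$ large, $\vert G_{t,i} \vert \leq \ell^{3\ell}\, \vert X_t \vert \leq n^{1/4}\, \vert X_t \vert$. The variables $G_{t,i} - \dE[G_{t,i} \,\vert\, \cG_{t-\ell}]$ are uncorrelated at lags of at least $\ell$, so the variance of their average is at most $C \ell/\sqrt{n}$. Fix $t$ and write $\tau = \tau_t$, with $\tau = t$ when there is no visit. This is a stopping time and $\cG_{t-\ell} \subset \cG_\tau$. Hence it suffices to show that
\begin{equation}
\label{Bias}
\dE\big[ \vert \dE[G_{t,i} \,\vert\, \cG_\tau] - \theta_{t,i} \vert \big] \leq C\, \ell^{-a_p}.
\end{equation}

On $\{ \tau = s \}$ with $s \leq t-p-1$, the conditional density of $(X_{s+1}, \ldots, X_{t-1})$ gives
$$
\dE[G_{t,i} \,\vert\, \cG_s] = \dE_U\bigg[ \frac{3\, U_{t-i}}{b^2}\, \Big( \sum_{j=1}^p \theta_{t,j}\, U_{t-j} \Big) \prod_{u=s+1}^{t-1} \frac{f(U_u - \sum_j \theta_{u,j}\, U_{u-j})}{f(0)} \bigg].
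$$
Here $U_u = X_u$ for $u \leq s$, and $\dE_U$ integrates over $U_{s+1}, \ldots, U_{t-1}$, which are independent and uniform on $[-b,b]$. Without the product, the right-hand side equals $\theta_{t,i}$. Since $0 \leq 1 - f(x)/f(0) \leq \min(1, \vert x \vert)$, the error is at most
$$
3\, \vert \theta_t \vert\, \Big( b \sum_{u = t-\ell}^{t-1} (1 + \vert \theta_u \vert) + h \sum_{u=s+1}^{s+p} \vert \theta_u \vert \Big).
$$
Moreover $\dP(\tau = s \,\vert\, \cG) \leq (2 h f(0))^p \leq h^p$. Summing over $s$, the event $\{ \tau < t \}$ contributes at most $C(\ell\, b + \ell\, h^{p+1}) \leq C\, \ell^{-1/(2p+1)}$ to \eqref{Bias}. By the Cauchy-Schwarz inequality, the event $\{ \tau = t \}$ contributes at most $C\, \dP(\tau = t)^{1/2}$.

It remains to bound this probability. Given $\cG$, $(\Phi_s)$ is a centered Gaussian Markov chain. Let $\Gamma_s$ be the covariance matrix of $\Phi_s$ given $\cG$, and $\Sigma_s \leq \Gamma_s$ its covariance matrix given $\cG_{s-p}$. By \eqref{Model}, $\det \Sigma_s = 1$. Consider the times of the form $t - \ell + jp$ in $[t-\ell,\, t-p-1]$. For $L \geq 1$, call such a time good if $\mathrm{tr}\, \Gamma_s \leq L^2$. By Markov's inequality, there are at least $\ell/(4p)$ good times outside an event of probability $C/L^2$.

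At a good time, the eigenvalues of $\Sigma_s$ are at most $L^2$ and their product is $1$. Thus
$$
\Sigma_s \geq L^{-2p}\, \Gamma_s \qquad \text{and} \qquad \dP(\Phi_s \in [-h,h]^p \,\vert\, \cG) \geq c\, (h/L)^p.
$$
For jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear functions \cite{KR}. Given $\cG$, the maximal correlation between $\Phi_s$ and $\Phi_{s'}$, for $s$ good and $s' \leq s-p$, is therefore at most $\varrho = (1 - L^{-2p})^{1/2}$. By the Markov property it is at most $\varrho^{\, j}$ between two good times which are $j$ places apart in the list of good times. The number $Y$ of visits to $[-h,h]^p$ at good times then satisfies
$$
\mathrm{Var}(Y \,\vert\, \cG) \leq \frac{2}{1-\varrho}\, \dE[Y \,\vert\, \cG] \leq 4 L^{2p}\, \dE[Y \,\vert\, \cG].
$$
Chebyshev's inequality yields
$$
\dP(\tau = t) \leq C \Big( \frac{1}{L^2} + \frac{L^{3p}}{\ell\, h^p} \Big).
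$$
As $\ell\, h^p = \ell^{1/(2p+1)}$, the choice $L = \ell^{\, a_p}$ proves \eqref{Bias}. \hfill $\qed$

\subsection{Two distributions on finite blocks}

For the lower bounds we may take $p=2$, the other coefficients being set to zero. A \emph{block} of length $T$ is a sequence $\vartheta = (\vartheta_1, \ldots, \vartheta_T)$ in $\dR^2$ with $\vartheta_1 = 0$ and $\vartheta_{2,2} = 0$. The path $(X_1, \ldots, X_T)$ generated by \eqref{Model} with these coefficients does not depend on the past. We call $Q_\vartheta$ its distribution, and we set $Q_\mu = \int Q_\vartheta\, \mu(d\vartheta)$ for a signed measure $\mu$. Each $X_t$ is a linear combination of $\veps_1, \ldots, \veps_t$. Its \emph{weight} is the sum of the absolute values of the coefficients of that combination, and the weight of a block is the largest weight along its path.

In all that follows, $J \geq 3$ is an integer and
$$
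\kappa \geq \max(J,\, \Vert f \Vert_\infty,\, \Vert \veps_0 \Vert_{2J})
$$
is the constant given by Lemma A in the Appendix. It equals $J$ under (H$_3$). Finally, $R$ is a power of two such that
\begin{equation}
\label{CondR}
R \geq C_0\, \kappa^{10}
\end{equation}
for a sufficiently large absolute constant $C_0$.

\begin{prop}
\label{PropBlock}
There exist $T \geq \log_2 R$ and two probability measures $\mu_+$ and $\mu_-$, carried by blocks of length $T$ and weight at most $C R^3$ whose last vector lies in $[-4,4]^2$, such that
$$
\int \sum_{t=1}^T \vartheta_{t,1}\, d(\mu_+ - \mu_-) = \int \vartheta_{T,1}\, d(\mu_+ - \mu_-) \geq \frac{1}{S} \qquad \text{and} \qquad \Vert Q_{\mu_+} - Q_{\mu_-} \Vert \leq \Delta.
$$
They can be chosen as follows.
\begin{enumerate}[(a)]
\item Under (H$_2$), all the entries are bounded by $4$, $T \leq C_J \ln R$, $S = C_J$ and $\Delta = C_J\, R^{-J/2}$.
\item Under (H$_3$), all the entries are bounded by $R$, $T \leq C J \ln R$, $S = C J^6$ and $\Delta = C J^6\, 2^{-J}$.
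\end{enumerate}
\end{prop}

The proof occupies the next three subsections. We describe the coefficients through two sequences $(r_t)$ and $(c_t)$, by means of the system
\begin{equation}
\label{Factor}
X_t = r_t\, X_{t-1} + D_t, \qquad D_t = c_t\, D_{t-1} + \veps_t.
\end{equation}
This is \eqref{Model} with $\vartheta_t = (r_t + c_t,\, -c_t\, r_{t-1})$. When $X$ is large and the $r_t$ have a smooth density, the path reveals little about $D$ beyond its moments of low degree. The first part of a block makes $X$ large. The second part changes the mean of the last coefficient without changing those moments.

\subsection{Masking and amplification}

\begin{lem}
\label{LemMask}
Let $N \geq 1$. There is a probability density $g_N$ on $[1 - \frac{1}{2N},\, 1 + \frac{1}{2N}]$ with the following property. Let $r_1, \ldots, r_N$ be independent with density $g_N$. For $y \neq 0$ and $z \in \dR^N$, let $\varphi_z$ be the density of $(x_1, \ldots, x_N)$, where $x_0 = y$ and $x_t = r_t\, x_{t-1} + z_t$. Then there are functions $\chi_k$, depending on $y$ but not on $z$, such that
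$$
\Big\Vert \varphi_z - \sum_{\vert k \vert < J} z^k \chi_k \Big\Vert_1 \leq 2 \Big( \frac{50\, N \vert z \vert}{\vert y \vert} \Big)^{J} \qquad \text{and} \qquad \Vert \chi_k \Vert_1 \leq \frac{1}{k!} \Big( \frac{16\, J N}{\vert y \vert} \Big)^{\vert k \vert}.
$$
\end{lem}
\begin{proof}
Let $g_N$ be the density of $1$ plus the sum of $2J$ independent variables, uniform on $[-\frac{1}{4JN}, \frac{1}{4JN}]$. It is of class $C^J$. Placing each derivative on a different factor of the convolution gives $\Vert g_N^{(j)} \Vert_1 \leq (4JN)^j$ for $j \leq J$. We have
$$
\varphi_z(x) = \prod_{t=1}^N \frac{1}{\vert x_{t-1} \vert}\, g_N\Big( \frac{x_t - z_t}{x_{t-1}} \Big).
$$
Let $E$ be the set on which $\vert x_t \vert \geq \vert y \vert/4$ for all $t$. Integrating successively in $x_N, \ldots, x_1$, we get
$$
\Vert \dI_E\, \partial_z^k \varphi_z \Vert_1 \leq \Big( \frac{16\, JN}{\vert y \vert} \Big)^{\vert k \vert}
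$$
for $\vert k \vert \leq J$ and every $z$. Take for $\chi_k$ the Taylor coefficients of $\dI_E\, \varphi_z$ at $z=0$. The norm of the remainder is at most $(16 JN \vert z \vert/\vert y \vert)^J/J! \leq (50 N \vert z \vert/\vert y \vert)^J$.

Finally, any product of consecutive $r_t$ lies in $[1/2, 2]$, so that $\vert x_t \vert \geq \vert y \vert/2 - 2 \vert z \vert$. The mass of $\varphi_z$ outside $E$ is thus zero if $\vert z \vert \leq \vert y \vert/8$, and it is bounded by $(8 \vert z \vert/\vert y \vert)^J$ in every case.
\end{proof}

A stretch of $N$ steps in which the $r_t$ are drawn in this way, independently of the noise and of the $c_t$, will be called \emph{masked}.

To use the lemma we need a large starting value $y$. A plain amplification of the noise to a size $L$ may leave a probability of order $1/L$ near the origin, which is far too much. The next lemma gains an arbitrary power by using a signed measure of bounded norm.

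\begin{lem}
\label{LemCarrier}
Assume that (H$_2$) holds. There is a signed measure $\mu_1$ on blocks of a common length $T_1 \in [\log_2 R,\, C J \ln R]$, with entries bounded by $4$ and weight at most $16 R^3$, whose total mass is at least $1/4$ and such that
$$
\Vert \mu_1 \Vert \leq \de \qquad \text{and} \qquad \vert Q_{\mu_1} \vert\big( \vert x_{T_1} \vert < R^2 \big) \leq 7 R^{-J/2}.
$$
\end{lem}
\begin{proof}
For $\vert j \vert \leq J$, let $a_j = 1/(1 + 4 J^2 j)$, and put
$$
\nu = \binom{2J}{J}^{-1} \sum_{j=-J}^{J} (-1)^j \binom{2J}{J+j}\, \vert a_j \vert\, \delta_{a_j}.
$$
Then $1 \leq 1/\vert a_j \vert \leq 5J^3$ and $\Vert \nu - \delta_1 \Vert \leq 2J/(4J^2-1) \leq 1/J$. A finite difference of order $2J$ annihilates the polynomials $P$ of degree less than $2J$, so these satisfy
\begin{equation}
\label{Cancel}
\int \frac{1}{\vert a \vert}\, P\Big( \frac{1}{a} \Big)\, \nu(da) = 0.
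\end{equation}
Write $R = 2^{N-1}$. A \emph{round} started from $X_0 = y$ consists of three stages.
\begin{enumerate}[(1)]
\item There are $N$ masked steps with $c_1 = 0$ and $c_2 = \cdots = c_N = 2$. Hence $D_N = R\, V$, where $V = \sum_{t=1}^N 2^{1-t} \veps_t$.
\item There is one step with $r_{N+1} = 0$ and $c_{N+1} = a$, where $a$ is integrated against $\nu$. Hence $X_{N+1} = a R\, V + \veps_{N+1}$.
\item There are $2N-2$ steps with $r_t = 2$ and $c_t = 0$. The output is $y' = R^2 (X_{N+1} + \zeta)$, where $\zeta = \sum_{j=1}^{2N-2} 2^{-j} \veps_{N+1+j}$.
\end{enumerate}
Let $\cK_y$ be the signed distribution of the path of a round, so that $\Vert \cK_y \Vert \leq 1 + 1/J$. The density of $V$ is bounded by $\Vert f \Vert_\infty$. Therefore, for every $y$,
\begin{equation}
\label{AnyStart}
\vert \cK_y \vert( \vert y' \vert < R^2 ) \leq \frac{20\, \kappa^4}{R} \leq R^{-1/2}.
\end{equation}
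We claim that
\begin{equation}
\label{GoodStart}
\vert \cK_y \vert( \vert y' \vert < R^2 ) \leq R^{-J/2} \qquad \text{when } \vert y \vert \geq R^2.
\end{equation}
The left-hand side is the integral of $\dP(\vert x_{N+1} + \zeta \vert < 1)$ against the variation of the signed distribution of $(X_1, \ldots, X_{N+1})$. Given $a$ and the noise, $X_{N+1}$ is fixed and $(X_1, \ldots, X_N)$ has the density $\varphi_D$, with $D = (D_1, \ldots, D_N)$.

The weights of $D_1, \ldots, D_N$ add up to at most $4R$. Replacing $\varphi_D$ by the polynomial of Lemma \ref{LemMask} thus changes this signed distribution by at most $4\, (200 N \kappa/R)^J$ in norm. Expanded in $\veps = (\veps_1, \ldots, \veps_N)$, the polynomial reads $\sum_{\vert k \vert < J} \veps^k\, \wt{\chi}_k$, with
$$
\sum_{\vert k \vert < J} \Vert \wt{\chi}_k \Vert_1 \leq \exp(64 JN/R) \leq 2.
$$
After the replacement, the density is $\sum_k \wt{\chi}_k(x_1, \ldots, x_N)\, F_k(x_{N+1})$, where
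$$
F_k(x) = \int \frac{1}{\vert a \vert R}\, \dE\Big[ f_k\Big( \frac{x - \veps_{N+1}}{aR} \Big) \Big]\, \nu(da)
$$
and $f_k$ is defined in Lemma A. By \eqref{Cancel}, the polynomial of that lemma can be subtracted from $f_k$ without changing $F_k$. Since $5J^3\, \Vert \nu \Vert \leq R$, we obtain
$$
\vert F_k(x) \vert \leq \kappa^J \Big( \Big( \frac{5J^3}{R} \Big)^{J} \dE[\vert x - \veps_{N+1} \vert^J] + R^{-J} \Big).
$$
As $\Vert 1 + \vert \zeta \vert + \vert \veps_{N+1} \vert \Vert_J \leq 3 \kappa$, it follows that
$$
\int \dP(\vert x + \zeta \vert < 1)\, \vert F_k(x) \vert\, dx \leq 4 \Big( \frac{15\, \kappa^5}{R} \Big)^{J}.
$$
The left-hand side of \eqref{GoodStart} is therefore at most $4\, (200 N \kappa/R)^J + 8\, (15 \kappa^5/R)^J$. By \eqref{CondR}, both ratios are at most $R^{-1/2}/4$, and the claim is proved.

Let $\mu_1$ consist of the initial step $X_1 = \veps_1$ followed by $J$ rounds, the rounds being combined by the product measure. Its norm is at most $(1+1/J)^J \leq \de$, and its mass is at least $(1-1/J)^J \geq 1/4$. Let $u_j$ be the mass that the variation of the signed distribution of the path, up to the end of round $j$, gives to the outputs in $(-R^2, R^2)$. A round depends on the past only through its input. Thus \eqref{AnyStart} and \eqref{GoodStart} give
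$$
u_0 \leq 1 \qquad \text{and} \qquad u_j \leq R^{-1/2}\, u_{j-1} + \de\, R^{-J/2},
$$
whence $u_J \leq (1 + 2 \de) R^{-J/2}$. The bound on the entries is read from \eqref{Factor}. The output of a round has weight at most $4R^3$, whatever its input. All the weights are then at most $2\, (4R^3 + 4R) \leq 16 R^3$.
\end{proof}

We shall complete the block with a signed measure $\mu_2$ on a further stretch of coefficients, whose path depends on the past only through the output $y$ of $\mu_1$. From now on, $\cK_y$ denotes the signed distribution of that path. We require that the last vector lie in $[-4,4]^2$ and that, for some $S'$ and $\Delta'$,
\begin{enumerate}[(P$_1$)]
\item the marginal of $\mu_2$ on all the vectors but the last one is zero, and the first entry of the last vector has integral $1$;
\item $\Vert \mu_2 \Vert \leq S'$, and $\Vert \cK_y \Vert \leq \Delta'$ whenever $\vert y \vert \geq R^2$.
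\end{enumerate}
Then $\mu = \mu_1 \otimes \mu_2$ has a zero marginal on the first $T-1$ vectors, hence a zero total mass, and $\int \vartheta_{T,1}\, d\mu \geq 1/4$. In addition,
\begin{equation}
\label{Combine}
\frac{1}{16} \leq \Vert \mu \Vert \leq \de\, S' \qquad \text{and} \qquad \Vert Q_\mu \Vert \leq \de\, \Delta' + 7\, S' R^{-J/2}.
\end{equation}
The normalized positive and negative parts of $\mu$ satisfy $\mu_+ - \mu_- = 2 \mu/\Vert \mu \Vert$. They fulfill the two relations of Proposition \ref{PropBlock} with $S = 2 \de\, S'$ and $\Delta = 32\, (\de\, \Delta' + 7 S' R^{-J/2})$. It remains to construct $\mu_2$. To do so we restart the time index, with $X_0 = y$.

\subsection{Proof of Proposition \ref{PropBlock} (a)}

The map $P \mapsto \dE[P(\,\cdot + \veps_0)]$ is a bijection of the polynomials which preserves the degree and, by symmetry, the parity. Let $A_j$ be the preimage of $x^j$. For $i \geq 1$,
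$$
A_{2i}(x) = x^{2i} - \binom{2i}{2}\, x^{2i-2} + \cdots
$$
is not a monomial, so it has a nonzero complex root.

Let $d = \lfloor J/2 \rfloor$ and $N = Jd + 3$. Split the times $2, \ldots, N-2$ into $J$ consecutive groups of $d$ times. If $s$ is the $i$--th time of its group, let $y_s$ be a nonzero root of $A_{2i}$. Set also $y_1 = 1$ and $y_{N-1} = 0$. By solving Vandermonde systems, we find finitely supported complex measures $\nu_2, \ldots, \nu_{N-1}$ on $[-1,1]$ such that, for $0 \leq j \leq J$,
$$
\int c^{\, j}\, \nu_s(dc) = \begin{cases} A_j(y_s)/y_{s-1}^{\, j} & \text{if $j$ is even,} \\ 0 & \text{if $j$ is odd.} \end{cases}
$$
Each of them has mass $1$. Similarly, we find a real measure $\nu_N$ on $[-1,1]$ with $\int c^{\, j}\, \nu_N(dc) = \dI_{\{ j=1 \}}$ for $0 \leq j \leq J$. We integrate $(c_1, \ldots, c_N)$ against $\omega = \delta_0 \otimes \nu_2 \otimes \cdots \otimes \nu_N$, and we claim that
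\begin{equation}
\label{Annihil}
\int \dE[D_1^{k_1} \cdots D_N^{k_N}]\, d\omega = 0 \qquad \text{for all } \vert k \vert < J.
\end{equation}

Define $M_s P(x) = \int \dE[P(cx + \veps_0)]\, \nu_s(dc)$, an operation which does not raise the degree. For $\deg P \leq J$, we have $M_N P(0) = 0$. For $2 \leq s \leq N-1$, the polynomial $M_s P$ is even and
\begin{equation}
\label{Transport}
M_s P(\pm y_{s-1}) = \frac{P(y_s) + P(-y_s)}{2},
\end{equation}
as one checks on the basis $(A_j)$, for which $M_s A_j(x) = x^j \int c^{\, j}\, \nu_s(dc)$. If $s$ is the $i$--th time of its group and $\deg P \leq 2i$, then $\deg M_s P \leq 2i-2$, because $A_{2i}(y_s) = 0$.

The left-hand side of \eqref{Annihil} is $\dE[P_1(\veps_1)]$, where
$$
P_N(x) = x^{k_N} \qquad \text{and} \qquad P_s(x) = x^{k_s}\, M_{s+1} P_{s+1}(x).
$$
All these polynomials have degree at most $J-1 \leq 2d$. By a backward induction using \eqref{Transport}, $M_s P_s$ vanishes at $\pm y_{s-1}$ for every $2 \leq s \leq N$. Since $\vert k \vert < J$, there is a group on which $k_s = 0$. Going backward through that group, the bound on the degree drops by two at each step. At its first time $s$, the polynomial $M_s P_s$ is a constant which vanishes at $y_{s-1}$. It is therefore zero, and \eqref{Annihil} follows.

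Let $\mu_2$ consist of $N$ masked steps, with $(c_t)$ integrated against the real part of $\omega$. This real measure still satisfies \eqref{Annihil}, and its norm is at most $C_J$. Property (P$_1$) holds because $\nu_N$ has mass $0$ and first moment $1$, while the other factors have mass $1$. By \eqref{Annihil}, the polynomial of Lemma \ref{LemMask} integrates to zero, so that $\Vert \cK_y \Vert \leq C_J\, R^{-2J}$ for $\vert y \vert \geq R^2$. The entries are bounded by $4$, and the weights of the $D_t$ add up to at most $N^2 \leq R$. We conclude with \eqref{Combine}. \hfill $\qed$

\subsection{Proof of Proposition \ref{PropBlock} (b)}

We now need a norm which is polynomial in $J$. The stretch consists of $J$ masked steps with $c_1 = 0$, followed by three steps governed by a parameter $\alpha \in \dR^4$:
\begin{gather*}
X_{J+1} = \alpha_1 D_J + \veps_{J+1}, \qquad X_{J+2} = \alpha_2\, X_{J+1} + \veps_{J+2}, \\
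X_{J+3} = \alpha_3\, X_{J+2} + \alpha_4\, X_{J+1} + \veps_{J+3}.
\end{gather*}
The first of them corresponds to $r_{J+1} = 0$ and $c_{J+1} = \alpha_1$. We write $z$ for the values of $(D_1, \ldots, D_J)$ and $u$ for those of $(X_{J+1}, X_{J+2}, X_{J+3})$. These variables do not depend on $r_1, \ldots, r_J$. The observed path is thus obtained from $(z,u)$ through the Markov kernel which replaces $z$ by a draw from $\varphi_z$.

\medskip
\noindent \emph{Step 1. An identity between derivatives.} At $c_2 = \cdots = c_J = 0$, the operator $\partial_{c_t}^2$ multiplies the density of $z$ by $(z_t^2 - 1)\, z_{t-1}^2$. Consider the operators $W_0 = W_1 = 1$ and $W_t = W_{t-1} + \partial_{c_t}^2 W_{t-2}$. At the same point, $W_t$ multiplies the density by the polynomial $w_t$, where
$$
w_0 = w_1 = 1 \qquad \text{and} \qquad w_t = w_{t-1} + (z_t^2 - 1)\, z_{t-1}^2\, w_{t-2}.
$$
Since $w_t - z_t^2\, w_{t-1} = (1 - z_t^2)(w_{t-1} - z_{t-1}^2\, w_{t-2})$, we have
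\begin{equation}
\label{Continuant}
w_J - z_J^2\, w_{J-1} = \prod_{t=1}^J (1 - z_t^2).
\end{equation}
Let $\psi_1$ be the density of $u$ when $\alpha_1 = 0$, and let $\psi_2$ be the density of $(z_J, u)$ when $c_J = 0$, namely
$$
\psi_2 = f(z_J)\, f(u_1 - \alpha_1 z_J)\, f(u_2 - \alpha_2 u_1)\, f(u_3 - \alpha_3 u_2 - \alpha_4 u_1).
$$
Let $\cL_1 = \partial_{\alpha_3} - \partial_{\alpha_2} \partial_{\alpha_4}$ and $\cL_2 = \partial_{\alpha_1}^2 \partial_{\alpha_3}$, both evaluated at $\alpha = 0$. With $\Psi(u) = (1 - u_1^2)\, u_2\, u_3\, f(u_1) f(u_2) f(u_3)$, a direct calculation gives
\begin{equation}
\label{LastSteps}
\cL_1 \psi_1 = \Psi(u) \qquad \text{and} \qquad \cL_2 \psi_2 = - z_J^2\, f(z_J)\, \Psi(u).
\end{equation}

\medskip
\noindent \emph{Step 2. Replacing the masked derivatives by measures.} A polynomial $P$ of degree at most $J$ satisfies Markov's inequality $\sup \vert P' \vert \leq (J^2/B) \sup \vert P \vert$, both suprema being taken on $[-B,B]$ (see \cite[Chap.~4]{DL}). By the Hahn-Banach and Riesz theorems, there are signed measures $\lambda_{j,B}$ on $[-B,B]$, for $j = 1,2$, such that
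\begin{equation}
\label{Markov}
\int P\, d\lambda_{j,B} = P^{(j)}(0) \ \text{ if } \deg P \leq J, \qquad \text{and} \qquad \Vert \lambda_{j,B} \Vert \leq (J^2/B)^j.
\end{equation}
Define measures $\omega_t$ for $(c_1, \ldots, c_t)$ by $\omega_0 = 1$, $\omega_1 = \delta_0$ and
$$
\omega_t = \omega_{t-1} \otimes \delta_0 + \omega_{t-2} \otimes \delta_0 \otimes \lambda_{2,J^3}.
$$
For $t \leq J$, the measure $\omega_t$ has mass $1$ and norm at most $(1 + J^{-2})^J \leq 2$. On its support, two consecutive entries are never both nonzero, so that
\begin{equation}
\label{SizeD}
\vert D_1 \vert + \cdots + \vert D_t \vert \leq 2 J^3\, (\vert \veps_1 \vert + \cdots + \vert \veps_t \vert).
\end{equation}
Let $Z_t$ be the signed distribution of $(D_1, \ldots, D_t)$ under $\omega_t$, and consider the signed measure
$$
\Pi = Z_J \otimes \cL_1 \psi_1 + Z_{J-1} \otimes \cL_2 \psi_2
$$
in the variables $(z,u)$. A moment of $D$ of degree less than $J$ is a polynomial of degree less than $J$ in each $c_s$. By \eqref{Markov}, $Z_t$ therefore has the same such moments as $w_t \prod_{s \leq t} f(z_s)$. For $\vert k \vert < J$, relations \eqref{Continuant} and \eqref{LastSteps} give
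$$
\int z^k\, \Pi(dz, du) = \Psi(u)\, du\, \prod_{t=1}^J \dE[\veps_0^{k_t} (1 - \veps_0^2)] = 0,
$$
the integral being taken in $z$ only, because at least one $k_t$ is zero.

Moreover, \eqref{SizeD}, \eqref{LastSteps}, the Cauchy-Schwarz inequality and $\Vert \veps_0 \Vert_{2J} \leq \sqrt{J}$ yield $\int \vert z \vert^J d\vert \Pi \vert \leq C\, (2J^5)^J$. By Lemma \ref{LemMask}, for $\vert y \vert \geq R^2$, the image of $\Pi$ under the masking kernel has norm at most
\begin{equation}
\label{MaskedPi}
C \Big( \frac{100\, J^6}{R^2} \Big)^{J} \leq C\, 2^{-J}.
\end{equation}

\medskip
\noindent \emph{Step 3. Replacing the last derivatives by measures.} Let $\lambda_j = \lambda_{j,1/40}$, and define two measures for $\alpha$ by
$$
\Lambda_1 = \delta_0 \otimes \delta_0 \otimes \lambda_1 \otimes \delta_0 - \delta_0 \otimes \lambda_1 \otimes \delta_0 \otimes \lambda_1, \qquad \Lambda_2 = \lambda_2 \otimes \delta_0 \otimes \lambda_1 \otimes \delta_0.
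$$
Their norms are at most $C J^6$, and they act like $\cL_1$ and $\cL_2$ on the polynomials of degree at most $J$.

With $v = (z_J, u)$, we have $\psi_2 = (2\pi)^{-2} \exp(-\frac{1}{2} \sum_i ((I - H) v)_i^2)$, where the nonzero entries of the matrix $H$ are the four $\alpha_i$. If these are complex numbers of modulus at most $1/20$, the operator norm of $H$ is at most $1/10$, and so $\vert \psi_2 \vert \leq \exp(-\frac{1}{4} \sum_i v_i^2)$. Apply Cauchy's estimates to $s \mapsto \psi_2(s \alpha)$ on the disc of radius $2$. For $\alpha \in [-1/40, 1/40]^4$, they show that $\psi_2$ differs from its Taylor polynomial of degree $J$ in $\alpha$ by at most $2^{-J} \exp(-\frac{1}{4} \sum_i v_i^2)$. The same argument applies to $\psi_1$. As $J \geq 3$, we get
\begin{equation}
\label{Analytic}
\Big\Vert \int \psi_i\, d\Lambda_i - \cL_i \psi_i \Big\Vert_1 \leq C J^6\, 2^{-J} \qquad (i = 1,2).
\end{equation}

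Let $\mu_2$ be obtained by integrating $(c_1, \ldots, c_J, \alpha)$ against
$$
\omega_J \otimes \Lambda_1 + \omega_{J-1} \otimes \delta_0 \otimes \Lambda_2.
$$
In the first term $\alpha_1 = 0$, so $u$ is independent of $z$. In the second one $c_J = 0$, so $(z_J, u)$ is independent of $(z_1, \ldots, z_{J-1})$. By \eqref{Analytic}, the signed distribution of $(z,u)$ is thus within $C J^6\, 2^{-J}$ of $\Pi$. A Markov kernel does not increase the norm, so \eqref{MaskedPi} gives (P$_2$) with $S' = C J^6$ and $\Delta' = C J^6\, 2^{-J}$.

The last vector is $(\alpha_3, \alpha_4)$. Every term contains a factor of mass zero in $\alpha_3$ or $\alpha_4$, while $\int \alpha_3\, d\Lambda_1 = 1$ and $\int \alpha_3\, d\Lambda_2 = 0$. This is (P$_1$). The entries are at most $2J^3 \leq R$, and the weights are at most $C R^3$ by \eqref{SizeD}. We conclude with \eqref{Combine}. \hfill $\qed$

\subsection{Proof of Theorems \ref{ThmPoly} and \ref{ThmLog}}
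\label{SecProofLow}

We first turn blocks into stationary processes. Take a finite or countable family of \emph{types} $j$. Each type comes with a pair $\mu_{j,\pm}$ from Proposition \ref{PropBlock}, its parameters $R_j$, $T_j$, $S_j$ and $\Delta_j$, a sign $\sigma_j$, and a frequency $\pi_j$. We assume that $\sum_j T_j\, \pi_j \leq 1/2$.

Independently at each site $t \in \dZ$, place a mark of type $j$ with probability $\pi_j$, and no mark otherwise. Such a mark covers the interval $[t,\, t + T_j - 1]$ and carries a block drawn from $\mu_{j,\sigma_j}$. Retain it if $t$ is not covered by a mark placed at an earlier site, whether that mark is retained or not. This event is independent of the mark at $t$, and its probability $\varpi \geq 1/2$ does not depend on the signs. The retained intervals are disjoint. Let $(\theta_t)$ follow the blocks on these intervals, and be zero elsewhere.

Then (H$_1$) holds, since each $X_t$ is a finite linear combination of the noise. The bound on the weights gives, for any $a \geq 1$,
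\begin{equation}
\label{MomEmb}
\dE[\vert X_0 \vert^a] \leq \dE[\vert \veps_0 \vert^a]\, \Big( 1 + \sum_j T_j\, \pi_j\, (C R_j^3)^a \Big).
\end{equation}
Given the sites and the types of the marks, the paths on the retained intervals and the remaining variables $X_t = \veps_t$ are independent. At most $n$ retained intervals meet $[1,n]$. Hence, changing the single sign $\sigma_j$
\begin{equation}
\label{Flip}
\begin{array}{l}
\text{moves the first entry of $\theta$ by at least $\delta_j = \pi_j/(2 S_j)$, and} \\
\text{moves the distribution of $(X_1, \ldots, X_n)$ by at most $n\, \Delta_j$ in norm.}
\end{array}
\end{equation}

\medskip
\noindent \emph{The minimax bounds.} Use a single type, with $\pi = R^{-3q}\, T^{-2}$. The sequence $(\theta_t)$ is then $2T$--dependent. We have $\dE[\vert \theta_0 \vert^q] \leq T \pi\, (2R)^q$, and the sum of covariances in \eqref{Class} is at most $C\, T^2 \pi R^2$. By \eqref{MomEmb}, $\dE[\vert X_0 \vert^q] \leq \dE[\vert \veps_0 \vert^q] + C/T$. Both signs therefore give elements of $\cP_p$ when $R$ is large.

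Let $\theta^{\pm}$ be the two means and $\delta = \pi/(2S)$. Integrate the inequality $\vert \wh{\theta}_n - \theta^+ \vert + \vert \wh{\theta}_n - \theta^- \vert \geq \delta$ against the minimum of the two distributions of the sample. By \eqref{Flip},
$$
\cR_n(p) \geq \frac{\delta}{2}\, \Big( 1 - \frac{n \Delta}{2} \Big).
$$
Under (H$_2$), fix $J$, use case (a), and let $R$ be the smallest power of two above $n^{4/J}$. Then $n \Delta \rightarrow 0$ and
\begin{equation}
\label{GapA}
\delta \geq \frac{n^{-12 q/J}}{C_J\, (\ln n)^2}.
\end{equation}
Since $J$ is arbitrary, Theorem \ref{ThmPoly} (i) follows. Under (H$_3$), use case (b) with $J = \lceil 2 \log_2 n \rceil$, and let $R$ be the smallest power of two above $C_0\, J^{10}$. Then $n \Delta \rightarrow 0$ and
\begin{equation}
\label{GapB}
\delta \geq c\, J^{-30 q - 8}\, (\ln J)^{-2}.
\end{equation}
As $30 q + 8 \leq 34 q$, this proves the lower bound of Theorem \ref{ThmLog}. Its upper bound is Theorem \ref{ThmUp}.

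\medskip
\noindent \emph{The individual bound.} For each $j \geq 2$, use case (a) with $J = j^2$, and set
$$
\pi_j = R_j^{-4j} \qquad \text{and} \qquad n_j = \lfloor R_j^{\, j^2/4} \rfloor.
$$
Choose $R_j \geq 2^j$ so large that \eqref{CondR} holds, $T_j \leq R_j$, $S_j \leq R_j$ and $n_j\, \Delta_j \leq 1/j$. Then $\sum_j T_j\, \pi_j \leq 1/2$, and
\begin{equation}
\label{Summable}
\sum_j \pi_j\, R_j^{\, a} < \infty \qquad \text{for every } a > 0.
\end{equation}
For any choice of the signs, the coefficients are bounded by $4$, and $X_0$ has moments of all orders by \eqref{MomEmb}.

To control the mixing, build a second sequence $(\theta'_t)$ after erasing all the marks at the sites $t \leq 0$. It is independent of $(\theta_t)_{t \leq 0}$. It coincides with $(\theta_t)$ on $[m, \infty)$ unless a mark at a site $t \leq 0$ covers a point of $[m/2, \infty)$, or a mark at a site $t < m/2$ covers $m$. The $\beta$--mixing coefficient at lag $m$ is therefore at most
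$$
4 \sum_{j\, :\, T_j > m/2} T_j\, \pi_j,
$$
which decreases faster than any power of $m$ by \eqref{Summable}.

Let $e_j(\sigma) = \dP_\sigma(\vert \wh{\theta}_{n_j} - \theta \vert \geq \delta_j/2)$. If $\sigma$ and $\sigma'$ differ only at $j$, then \eqref{Flip} gives $e_j(\sigma) + e_j(\sigma') \geq 1 - 1/j$. Average over independent and uniform signs. The reverse Fatou lemma shows that $\limsup_j e_j(\sigma) \geq 1/2$ for at least one $\sigma$. Finally $\delta_j \geq R_j^{-4j-2}$, so that $n_j^{\gamma}\, \delta_j \rightarrow \infty$ for every $\gamma > 0$. This proves Theorem \ref{ThmPoly} (ii). \hfill $\qed$

\subsection{Proof of Theorem \ref{ThmTest}}
\label{SecProofTest}

Let $\wt{\mu}$ be the image of $\mu_-$ under the map that changes $\vartheta_T$ into $-\vartheta_T$, and let $\mu'_\pm = (\mu_\pm + \wt{\mu})/2$. The mean of $\vartheta_{T,1}$ is zero under $\mu'_-$, and at least $1/(2S)$ under $\mu'_+$.

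Append the vector $\vartheta_{T+1} = (1,0)$. Then draw independent and uniform signs $s_1, \ldots, s_T$, set $s_{T+1} = s_{T-1}$, and replace $\vartheta_{t,i}$ by $s_t\, s_{t-i}\, \vartheta_{t,i}$ whenever $t > i$. Since the noise is symmetric, the new path has the distribution of $(s_t X_t)$. Both operations act on the paths as Markov kernels, so the two path distributions remain within $\Delta$ of each other. The weights are still at most $C R^3$.

The products of signs attached to the nonzero entries are centered and pairwise orthogonal, with one exception. The entries $(T,1)$ and $(T+1,1)$ both carry $s_{T-1}\, s_T$, and their product is the original $\vartheta_{T,1}$. Embed these blocks as in Section \ref{SecProofLow}, with a single type and the same $\pi$. For $R$ large, both processes belong to $\cP_p$ and have centered coefficients. All their serial covariances vanish, except
$$
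\cov(\theta_{0,1}, \theta_{1,1}) = \varpi\, \pi \int \vartheta_{T,1}\, d\mu'_\pm,
$$
which is zero for the minus sign and at least $\pi/(4S) = \delta/2$ for the plus sign.

Choose $J$ and $R$ as for \eqref{GapA}, with $J > 12 q/\gamma$, or as for \eqref{GapB}. For $n$ large, the two processes belong to $\cH_0$ and $\cH_1(\delta_n)$, respectively. The sum of the two errors of any test between them is at least $1 - n \Delta/2$, which tends to $1$. \hfill $\qed$

\section*{Appendix}

This appendix contains the smoothness estimate used in Lemma \ref{LemCarrier}. The smoothness comes from the convolution, so none is required of $f$.

\begin{lemA}
Assume that (H$_2$) holds and let $J \geq 3$. There is a constant $\kappa \geq \max(J, \Vert f \Vert_\infty, \Vert \veps_0 \Vert_{2J})$, depending only on $J$ and $f$, with the following property. Let $R = 2^{N-1} \geq \kappa$, $V = \sum_{t=1}^N 2^{1-t} \veps_t$ and $\vert k \vert < J$. Then the signed measure $B \mapsto \dE[\veps_1^{k_1} \cdots \veps_N^{k_N}\, \dI_{\{ V \in B \}}]$ has a density $f_k$, and there is a polynomial $P_k$ of degree less than $J$ such that
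$$
\vert f_k(v) - P_k(v) \vert \leq \kappa^J\, (\vert v \vert^J + R^{-J}) \qquad \text{for all } v \in \dR.
$$
Under (H$_3$), one can take $\kappa = J$.
\end{lemA}
\begin{proof}
The Fourier transform of this measure is the bounded function
$$
\wh{f}_k(\xi) = \prod_{t=1}^N \dE\big[ \veps_0^{k_t} \exp(\mathrm{i}\, 2^{1-t} \xi\, \veps_0) \big].
$$
It suffices to show that
\begin{equation}
\frac{1}{2\pi} \int \min(\vert \xi \vert, R)^J\, \vert \wh{f}_k(\xi) \vert\, d\xi \leq \kappa^J. \tag{A.1}
\end{equation}
Indeed, the inversion formula then applies. We obtain $P_k$ by discarding the frequencies $\vert \xi \vert > R$ and by replacing $\de^{-\mathrm{i} \xi v}$, on the other ones, by its Taylor polynomial of degree $J-1$. The two errors are at most $\kappa^J R^{-J}$ and $\kappa^J \vert v \vert^J$.

In the general case we take $\kappa \geq 2^J$, so that $N \geq J+1$. At most $J-1$ factors have $k_t \neq 0$, and their product is bounded by $C_J$. Two of the first $J+1$ factors have $k_t = 0$. Since $f \in L^2$, the modulus of their product has integral at most $C_J$, by the Cauchy-Schwarz inequality and Plancherel's theorem. By the Riemann-Lebesgue lemma, there is $\Xi \geq 1$ such that $\vert \dE[\de^{\mathrm{i} \xi \veps_0}] \vert \leq 2^{-J}$ for $\vert \xi \vert \geq \Xi$. At least $\log_2(\min(\vert \xi \vert, R)/\Xi)$ indices $t \leq N$ satisfy $2^{1-t} \vert \xi \vert \geq \Xi$, and at most $J+1$ of them have already been used. The product of the remaining factors is therefore bounded by
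$$
2^{J(J+1)} \Big( \frac{\Xi}{\min(\vert \xi \vert, R)} \Big)^{J}.
$$
This gives (A.1) for $\kappa$ large enough, uniformly in $N$ and $k$.

Under (H$_3$), we have $\Vert \veps_0 \Vert_{2J} \leq \sqrt{J}$. The first factor has modulus $\vert \mathrm{He}_{k_1}(\xi) \vert\, \de^{-\xi^2/2}$, where $\mathrm{He}_j$ is the Hermite polynomial, for which $\dE[\mathrm{He}_j(\veps_0)^2] = j!$. Each other factor is bounded by $J^{k_t/2}$. By the Cauchy-Schwarz inequality, the left-hand side of (A.1) is at most
$$
J^{J/2}\, \sqrt{k_1!}\; J^{(\vert k \vert - k_1)/2} \leq J^J. \qedhere
$$
\end{proof}

\end{document}
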